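# THE CENTRAL LIMIT THEOREM FOR U-PROCESSES ON V-Č CLASSES: THE EXACT ENVELOPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alexander's central limit theorem for Vapnik-Červonenkis (V-Č) classes does not need a square integrable envelope, whereas the known theorems for degenerate U-processes do. We find the exact condition on the envelope $H$ for every order $m$: the largest contribution of one observation to $\sum H^2(X_{i_1},\dots,X_{i_m})$ must be $o(n^m)$ in probability. Under this condition, a countable V-Č type class of square integrable canonical kernels satisfies the central limit theorem if and only if its limiting Gaussian chaos is tight. Every envelope that violates it dominates a counterexample, on the sample space enlarged by an independent randomization. For $m\ge2$, the weakest sufficient hypothesis on the distribution of $H$ alone is $EH^21_{\{t<H\le t^2\}}\to0$, so Alexander's tail condition is not enough. For $m=2$ we also give two classes with the same envelope and the same limit, only one of which satisfies the central limit theorem.

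*Key words and phrases:* central limit theorem; U-processes; Gaussian chaos; Vapnik-Červonenkis classes.

## 1 Introduction and preliminaries

For a measurable V-Č class of functions with bounded means and smallest envelope $F$, Alexander (1987) showed that the empirical central limit theorem is equivalent to two conditions: the Gaussian limit is tight, and $t^2P\{F>t\}\to0$. Romo (1993) obtained this result by stratifying the envelope along a majorizing measure. For degenerate U-processes, whose limits are Gaussian chaoses, the V-Č theorems of Nolan and Pollard (1988) and Arcones and Giné (1993) assume a square integrable envelope. So do the maximal inequalities of Sherman (1994) and Chen and Kato (2020). We know of no counterpart of Alexander's theorem for these processes.

Here we give one for every order $m$. The tail condition becomes

$$n^{-m}\max_{i\le n}\sum_{J\ni i}H^2(X_J)\longrightarrow0\quad\text{in probability},\tag{1.1}$$

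where $J$ runs over the $m$-element subsets of $\{1,\dots,n\}$ and $X_J=(X_j)_{j\in J}$. For $m=1$ this is Alexander's condition. Theorem 3.1 shows that (1.1) characterizes the envelopes under which tightness of the limit implies the central limit theorem for all countable V-Č type classes, auxiliary randomization being allowed.

Two difficulties appear when $m\ge2$. Large values of $H$ may cluster on a few observations, so the level sets of $H$ are not the right strata. Also, restricting the kernels to a set no longer acts on the Gaussian limit as a conditional expectation, so there is no automatic bound for the truncated limit. Propositions 2.4 and 2.5 deal with these two points.

Let $(S,\mathcal S,P)$ be a probability space with $\mathcal S$ countably generated, and let $X_1,X_2,\dots$ be independent with law $P$. A *kernel* of order $m$ is a symmetric measurable real function on $S^m$. All classes of kernels are countable, and $\|\cdot\|_{\mathcal H}$ is the norm of $\ell^\infty(\mathcal H)$. We write $P^{m-l}h$ for the function on $S^l$ obtained by integrating out $m-l$ variables. Let $\Pi$ be the operator that centers a kernel in each variable. The kernel $h$ is *canonical* if $\Pi h=h$ almost everywhere. Put

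$$U_n(h)=n^{-m/2}\sum_J\Pi h(X_J),\qquad K(h)=\frac1{m!}I_m(\Pi h),$$

where $I_m$ is the multiple Wiener integral for a white noise with control measure $P$. For square integrable kernels, the finite dimensional distributions of $U_n$ converge to those of $K$ (Dynkin and Mandelbaum (1983)).

DEFINITION 1.1. A class $\mathcal H\subset L_2(P^m)$ of canonical kernels is *pregaussian* if $K$ has a tight law in $\ell^\infty(\mathcal H)$. It *satisfies the central limit theorem* (CLT) if $U_n$ converges in law in $\ell^\infty(\mathcal H)$, in the sense of outer expectations $E^*$, to a tight limit.

The CLT clearly implies that the class is pregaussian.

Let $W_1,\dots,W_m$ be independent white noises with control measure $P$, and let $W(g)=\int g\,dW_1\cdots dW_m$ for $g\in L_2(P^m)$. The next lemma collects known facts. Parts (a)–(c) are the hypercontractivity, decoupling and symmetrization inequalities; see de la Peña and Giné (1999), Chapters 3 and 4. For (d), see Bourgain (1980) or Giné, Latała and Zinn (2000).

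LEMMA 1.2. The following hold with constants depending only on $m$ and, in (a), on the exponents.

(a) The $L_p$ norms, $1\le p<\infty$, of a vector valued Gaussian or Rademacher chaos of order at most $m$ are equivalent. An almost surely finite supremum of countably many such Gaussian chaoses, in absolute value, has all its moments.

(b) For a class $\mathcal G\subset L_2(P^m)$ of kernels, $E\|K\|_{\mathcal G}\le CE\|W\|_{\mathcal G}$. If the kernels are canonical, then also $E\|W\|_{\mathcal G}\le CE\|K\|_{\mathcal G}$.

(c) For a class $\mathcal G$ of integrable kernels,
$$E\|U_n\|_{\mathcal G}\le Cn^{-m/2}E\Big\|\sum\varepsilon^1_{i_1}\cdots\varepsilon^m_{i_m}\,g(X^1_{i_1},\dots,X^m_{i_m})\Big\|_{\mathcal G}.$$
The sum is over distinct indices up to $n$, and the samples $(X^r_i)_i$ and Rademacher sequences $(\varepsilon_i^r)_i$ are all independent.

(d) Let $\zeta_i$ be independent. For $|J|=m$, let $V_J$ be a function of $(\zeta_i)_{i\in J}$ that is centered in each variable. Then $E(\sum_JV_J)^4\le CE(\sum_JV_J^2)^2$.

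LEMMA 1.3. A pregaussian class $\mathcal H$ is totally bounded in $L_2(P^m)$, and
$$\lim_{\delta\to0}E\sup_{\|h-h'\|_2\le\delta}|K(h-h')|=0.$$

PROOF. The variable $K$ takes values in a separable subspace of $\ell^\infty(\mathcal H)$ and is square integrable by Lemma 1.2(a). Condition it on the first $N$ coordinates of the white noise in an orthonormal basis. The result is $h\mapsto I_m(p_Nh)/m!$, where $p_N$ is an orthogonal projection of finite rank. By the martingale convergence theorem, it tends to $K$ in $L_2(\ell^\infty(\mathcal H))$. Both assertions follow. ∎

We will also use Gaussian smoothing. Let $\xi$ be a standard Gaussian vector in a Euclidean space, let $f$ be measurable with at most linear growth, and put $f_\eta(y)=Ef(y+\eta\xi)$. Differentiating the density gives

$$\nabla^rf_\eta(y)[u_1,\dots,u_r]=\eta^{-r}E\big[f(y+\eta\xi)\,\xi(u_1,\dots,u_r)\big].\tag{1.2}$$

Here $\xi(u_1,\dots,u_r)$ is the Wick product of the variables $\langle\xi,u_i\rangle$. It has mean zero and second moment at most $r!\prod|u_i|^2$.

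## 2 Vapnik-Červonenkis classes of kernels and their envelopes

A class $\mathcal H$ is of *V-Č type with envelope* $H$ if $H$ is a kernel, $|h|\le H$ for all $h\in\mathcal H$, and there are $\Lambda\ge e$ and $v\ge1$ such that the covering numbers satisfy

$$N(\varepsilon\|H\|_{L_2(Q)},L_2(Q),\mathcal H)\le(\Lambda/\varepsilon)^v,\qquad0<\varepsilon\le1,$$

for every measure $Q$ with $0<QH^2<\infty$. This holds for *V-Č subgraph* classes, that is, when the sets $\{(x,t):t<h(x)\}$ form a V-Č class (van der Vaart and Wellner (1996), Theorem 2.6.7). The property passes to subclasses, sums, differences and products with a fixed kernel. From now on, $C$ denotes constants depending only on $m,\Lambda,v$.

Let $\mathcal D$ be a finite family of symmetric measurable sets $D\subset S^{l(D)}$, where $1\le l(D)\le m$. Denote by $[\mathcal D]$ the set of $x\in S^m$ that have a subtuple in some member of $\mathcal D$, and put

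$$\kappa_n(\mathcal D)=\sum_{D\in\mathcal D}n^{l(D)}P^{l(D)}(D).$$

A sample *meets* $D$ if one of its subtuples lies in $D$. A sample of size $n$ meets a member of $\mathcal D$ with probability at most $\kappa_n(\mathcal D)$.

The following inequalities are variants of those of Sherman (1994) and Chen and Kato (2020).

LEMMA 2.1. Let $\mathcal G$ be of V-Č type with envelope $F$, and let $P^mF^2\le\mu$.

(a) If $F=0$ outside $[\mathcal D]$, then $E\|U_n\|_{\mathcal G}\le C(\mu\kappa_n(\mathcal D))^{1/2}$.

(b) If $P^mg^2\le\varepsilon^2\mu$ for all $g\in\mathcal G$, then $E\|K\|_{\mathcal G}+E\|W\|_{\mathcal G}\le C(\varepsilon\mu)^{1/2}$.

(c) If, in addition to the hypothesis of (b), $P^{m-l}F^2\le4(\tau n)^l$ for $1\le l\le m$ and some $\tau\le1$, then
$$E\|U_n\|_{\mathcal G}\le C(\varepsilon\mu)^{1/2}+C\tau^{1/8}\mu^{3/8}.$$

PROOF. Let $Z(g)$ be a Gaussian or Rademacher chaos of order $m$, linear in $g$, with $EZ(g)^2\le Qg^2$. Put $s^2=\sup_gQg^2$. Hypercontractivity and the entropy bound give

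$$E\|Z\|_{\mathcal G}\le C\int_0^s\Big(\log\frac{\Lambda(QF^2)^{1/2}}u\Big)^{m/2}du\le C(s^2\,QF^2)^{1/4}.\tag{2.1}$$

This proves (b).

Next apply (2.1) conditionally in Lemma 1.2(c), with $Q=Q_n=P_n^1\otimes\dots\otimes P_n^m$, the product of the empirical measures. Since $s^2\le Q_nF^2$,
$$E\|U_n\|_{\mathcal G}\le CE(Q_nF^2)^{1/2}\le C(\mu\Pr\{Q_nF^2>0\})^{1/2},$$
which gives (a).

For (c), the same argument reduces the problem to showing that

$$E\sup_g|(Q_n-P^m)g^2|\le C(\tau\mu)^{1/2}.\tag{2.2}$$

Write $Q_n-P^m$ as a sum of $m$ terms of the form $(P_n^r-P)\otimes\lambda$, where $\lambda$ is a product of copies of $P$ and of empirical measures independent of $P_n^r$. Given $\lambda$, the functions $f_g(x)=\int g^2(x,\cdot)\,d\lambda$ have envelope $\rho(x)=\int F^2(x,\cdot)\,d\lambda$, and
$$|f_g-f_{g'}|^2(x)\le4\rho(x)\int(g-g')^2(x,\cdot)\,d\lambda.$$
They therefore form a class of V-Č type: for a measure $Q'$ on $S$, use the entropy of $\mathcal G$ under $(\rho Q')\otimes\lambda$. By symmetrization and (2.1) with $m=1$, the corresponding term contributes at most $C(EP\rho^2/n)^{1/2}$. Expanding the square according to which indices coincide,
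$$EP\rho^2\le C\sum_{l=1}^mn^{1-l}P^l(P^{m-l}F^2)^2\le Cn\tau\mu.$$
This proves (2.2). ∎

We now put (1.1) in a non-random form.

DEFINITION 2.2. A *truncation* of a kernel $H\ge0$ is a sequence of finite families $\mathcal D_n$ such that

$$\kappa_n(\mathcal D_n)\to0\qquad\text{and}\qquad P^{m-l}\big(H^21_{[\mathcal D_n]^c}\big)\le n^l\ \text{ on }S^l,\quad1\le l\le m.\tag{2.3}$$

Only large $n$ matter, because we may take $\mathcal D_n=\{S\}$ for small $n$.

Call a kernel $b\ge0$ of order $d$ *$n$-flat* if $n^{d-l}P^{d-l}b\le1$ on $S^l$ for $1\le l\le d$. A set is $n$-flat if its indicator is. Write $M_n(b)=\max_{i\le n}\sum_{J\ni i}b(X_J)$. The next lemma, and the removal of large sections in the proof that follows it, are modelled on Latała and Zinn (2000).

LEMMA 2.3. There is $c=c(d)\in(0,1)$ such that, if $b$ is $n$-flat, $n\ge d$ and $\lambda=n^dP^db$, then
$$\Pr\Big\{\sum_Jb(X_J)\ge c\lambda\Big\}\ge c\min(\lambda,1).$$

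PROOF. The sum $T$ has $ET\ge d^{-d}\lambda$. Grouping pairs $J,J'$ by their intersection and using flatness gives $ET^2\le(ET)^2+2^dET$. Apply the Paley-Zygmund inequality. ∎

PROPOSITION 2.4. If $H$ satisfies (1.1), then it has a truncation. If $H$ has a truncation, then it has one in which $\mathcal D_n$ consists of a bounded number of $n$-flat sets.

PROOF. We first describe a construction for a kernel $a\ge0$ of order $d\le m\le n$. Put $a_d=a$. For $l=d,\dots,1$, define
$$\Gamma_l=\{x\in S^l:n^{d-l}P^{d-l}a_l(x)>1\},\qquad a_{l-1}=a_l\,1_{\{\text{no subtuple lies in }\Gamma_l\}}.$$
Then $a_0$ is $n$-flat. If $x\in\Gamma_d$, then $a(x)>1$. If $x\in\Gamma_l$ with $l<d$, then $a_l(x,\cdot)$ is $n$-flat, and Lemma 2.3 applies to it with $\lambda>1$. Condition on $X_1,\dots,X_n$ and use that lemma for $X_{n+1},\dots,X_{2n}$. We obtain, for some $c=c(m)>0$,

$$c\Pr\{X_1,\dots,X_n\text{ meets }\Gamma_l\}\le\Pr\{M_{2n}(a)\ge c\}.\tag{2.4}$$

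*Claim.* Let $\Gamma\subset S^d$ be a symmetric set, depending on $n$, that is met by $X_1,\dots,X_n$ with probability tending to zero. Then there is a family of boundedly many $n$-flat sets, with $\kappa_n\to0$, such that every point of $\Gamma$ has a subtuple in one of them.

To prove the claim, apply the construction to $a=1_\Gamma$. Then $\Gamma_d$ is empty, and $a_0$ is the indicator of an $n$-flat set $D\subset\Gamma$. Lemma 2.3 gives $n^dP^d(D)\to0$.

A random half of $\{1,\dots,2n\}$ contains $d$ given indices with probability at least $(2d)^{-d}$. Hence a sample of size $2n$ also meets $\Gamma$ with probability tending to zero. By (2.4), the sets $\Gamma_l$ with $l<d$ satisfy the hypothesis of the claim. Induction on $d$ completes its proof.

If (1.1) holds, apply the construction to $a=H^2/n^m$. By (2.4), the claim applies to each $\Gamma_l$. Let $\mathcal D_n$ be the union of the resulting families. Outside $[\mathcal D_n]$ we have $a=a_0$, and flatness of $a_0$ gives (2.3).

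For the last assertion, apply the claim, for each $l$, to the union of the members of $\mathcal D_n$ contained in $S^l$. This only enlarges $[\mathcal D_n]$. ∎

**Stratification.** Fix a truncation of $H$. Put $B_k=[\mathcal D_{2^k}]$, $B_{-1}=S^m$, $A_k=B_k^c$ and
$$\mu_k=P^m\big(H^21_{B_{k-1}\setminus B_k}\big).$$
By (2.3), $\mu_k\le2^k$, and for $k\ge1$,

$$\mu_k\le4^m\kappa_{2^{k-1}}(\mathcal D_{2^{k-1}})\to0.\tag{2.5}$$

Also $P^m(B_k)=o(2^{-k})$. Thus the sets $B_{k-1}\setminus B_k$ cover almost all of $S^m$, and $H$ is integrable by the Cauchy-Schwarz inequality.

For a given $q$, partition $A_q$ into the strata
$$G_k=B_{k-1}\setminus(B_k\cup\dots\cup B_q),\qquad0\le k\le q,$$
and put $\tau_k=2^{k-q}$. Then

$$P^m(H^21_{G_k})\le\mu_k,\qquad P^{m-l}(H^21_{G_k})\le2^{kl}\quad(1\le l\le m).\tag{2.6}$$

By (2.5), $\sum_{k\le q}\tau_k^\alpha\mu_k^\beta\to0$ as $q\to\infty$, for all $\alpha,\beta>0$. We use this repeatedly.

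Let $\mathcal H$ be of V-Č type with envelope $H$, and let $\theta=1/(12+18v)$. Choose sets $T_k\subset\mathcal H$ of cardinality $d_k\le C\tau_k^{-\theta v}$ and maps $\pi_k:\mathcal H\to T_k$ such that
$$P^m\big((h-\pi_kh)^21_{G_k}\big)\le\tau_k^{2\theta}\mu_k.$$
For arrays $y=(y_{k,t})_{k\le q,\,t\in T_k}$, define a Euclidean norm and a linear map into $\ell^\infty(\mathcal H)$ by
$$|y|^2=\sum_k\tau_k^{-2\theta}d_k\sum_ty_{k,t}^2,\qquad Ry(h)=\sum_ky_{k,\pi_kh}.$$
Let $\xi$ be standard Gaussian for this norm and independent of everything else. Since $\sum\tau_k^\theta\le C$ and $\tau_k^{-\theta}d_k^{3/2}\le C\tau_k^{-1/12}$, we have

$$\|Ry\|_{\mathcal H}\le C|y|,\qquad E\|R\xi\|_{\mathcal H}^2\le C,\tag{2.7}$$

and, for every random array $Y$ and every $p\ge1$,

$$(E|Y|^p)^{1/p}\le C\sum_k\tau_k^{-1/12}\max_t\|Y_{k,t}\|_p.\tag{2.8}$$

Let $Z$ be $K$, $W$, or $U_n$ with $n\ge2^q$, and put $Y^Z=(Z(t1_{G_k}))_{k,t}$. Applying Lemma 2.1 on each stratum gives, as $q\to\infty$,

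$$E\|Z(\cdot\,1_{A_q})-RY^Z\|_{\mathcal H}\le C\sum_k\big(\tau_k^{\theta/2}\mu_k^{1/2}+\tau_k^{1/8}\mu_k^{3/8}\big)\to0.\tag{2.9}$$

For $m=1$, the next result follows from Jensen's inequality. For general $m$, we select a nearly maximizing kernel in a smooth way, and then show that the discarded part of the chaos is almost uncorrelated with the selection.

PROPOSITION 2.5. Suppose that each $\mathcal D_n$ consists of a bounded number of $n$-flat sets. Let $\mathcal G=-\mathcal G\subset L_2(P^m)$ be of V-Č type with envelope $H$, and assume $E\|W\|^2_{\mathcal G}<\infty$. Then
$$\limsup_{q\to\infty}E\|W(\cdot\,1_{A_q})\|_{\mathcal G}\le E\|W\|_{\mathcal G}.$$

PROOF. Use the stratification for $\mathcal G$, put $Y=Y^W$, and fix $\eta\in(0,1)$. Choose one representative $g_j$ for each of the finitely many values of $(\pi_0g,\dots,\pi_qg)$. Let $j(y)$ be the first index maximizing $Ry(g_j)$, and put $g^*=g_{j(Y+\eta\xi)}$. Then
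$$RY(g^*)\ge\sup_gRY(g)-2\eta\|R\xi\|_{\mathcal G}.$$
By (2.7), (2.9) and the symmetry of $\mathcal G$,
$$E\|W(\cdot\,1_{A_q})\|_{\mathcal G}\le E\|W\|_{\mathcal G}-EW(g^*1_{B_q})+C\eta+o(1).$$
It is enough to prove that $EW(g^*1_{B_q})\to0$.

Put $N=2^q$, and take $q$ so large that $\kappa=\kappa_N(\mathcal D_N)\le1$. The set $B_q$ is a union of boundedly many cylinders $\{x_I\in D\}$ with $D\in\mathcal D_N$. By inclusion-exclusion, $1_{B_q}$ is a signed sum of boundedly many indicators of intersections of these cylinders. Each intersection has the form $\{x_L\in\Theta\}$, where $L$ is the union of the coordinate sets involved, and

$$N^{|L|}P^{|L|}(\Theta)\le\kappa.\tag{2.10}$$

To see (2.10), list the cylinders in any order. Starting from the last, integrate out the coordinates that occur in no earlier cylinder, with respect to $NP$. Each step gives a factor at most $1$, by flatness or because $\kappa\le1$. The first cylinder gives a factor at most $\kappa$.

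Fix one such intersection. For $I\subset\{1,\dots,m\}$, let $W^I(g)(x_I)$ be the integral of $g(x_I,\cdot)$ with respect to the noises $W_i$, $i\notin I$. Let $Y_I(x_I)$ be the array with entries $W^I(t1_{G_k})(x_I)$. This is the Malliavin derivative of $Y$ taken once in each $W_i$, $i\in I$. Its entries are Gaussian chaoses with second moment at most $2^{k|I|}\le\tau_kN^{|I|}$ when $I\ne\emptyset$. By (2.8) and Lemma 1.2(a),

$$\big(E|Y_I(x_I)|^{2m}\big)^{1/(2m)}\le CN^{|I|/2}.\tag{2.11}$$

The functions $p_j(y)=\Pr\{j(y+\eta\xi)=j\}$ are smooth with bounded derivatives. Integrate by parts once in each $W_i$, $i\in L$ (see Nualart (2006), Chapter 1). By the chain rule and (1.2),

$$\begin{aligned}
EW(g^*1_{\{x_L\in\Theta\}})&=\sum_jE\big[p_j(Y)W(g_j1_{\{x_L\in\Theta\}})\big]\\
&=\sum_{\mathcal P}\sum_jE\int_\Theta W^L(g_j)\,\nabla^{|\mathcal P|}p_j(Y)[Y_I:I\in\mathcal P]\,dP^{|L|}\\
&=\sum_{\mathcal P}\eta^{-|\mathcal P|}E\int_\Theta W^L(g^*)\,\xi(Y_I:I\in\mathcal P)\,dP^{|L|},
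\end{aligned}$$

where $\mathcal P$ runs over the partitions of $L$.

For each fixed $g$, the integral $\int W^L(g)^2dP^{|L|}$ is the conditional expectation of $W(g)^2$ given $(W_i)_{i\notin L}$. Hence
$$E\int W^L(g^*)^2dP^{|L|}\le E\|W\|^2_{\mathcal G}.$$
By (2.10), (2.11) and Hölder's inequality,
$$E\int_\Theta\xi(Y_I:I\in\mathcal P)^2\,dP^{|L|}\le CN^{|L|}P^{|L|}(\Theta)\le C\kappa.$$
The Cauchy-Schwarz inequality now bounds $|EW(g^*1_{\{x_L\in\Theta\}})|$ by $C\eta^{-m}(\kappa E\|W\|_{\mathcal G}^2)^{1/2}$, which tends to zero. ∎

## 3 Results

Let $S'=S\times[0,1]\times\{-1,1\}$, with the product of $P$ and the two uniform laws. We write its points as $(x,u,s)$ and regard kernels on $S$ as kernels on $S'$.

THEOREM 3.1. For a kernel $H\ge0$ of order $m\ge1$, the following are equivalent:

(i) $H$ satisfies (1.1);

(ii) $H$ has a truncation;

(iii) every countable pregaussian class of canonical kernels on $S'$ that is of V-Č type with envelope $H$ satisfies the CLT.

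In particular, under (1.1), a countable V-Č type class of square integrable canonical kernels on $S$ with envelope $H$ satisfies the CLT if and only if it is pregaussian. If (1.1) fails, then (iii) fails for a V-Č subgraph class.

Sufficiency rests on an approximation that needs no hypothesis on the limit. Its proof uses Lindeberg's method for multilinear forms, as in Rotar (1979) and Mossel, O'Donnell and Oleszkiewicz (2010).

THEOREM 3.2. Let $\mathcal H$ be a countable V-Č type class whose envelope $H$ has a truncation, and let $q=\lfloor\log_2n\rfloor$. Then
$$\sup_\varphi\big|E^*\varphi(U_n)-E^*\varphi(K(\cdot\,1_{A_q}))\big|\to0,$$
where $\varphi$ runs over the $1$-Lipschitz functions on $\ell^\infty(\mathcal H)$.

PROOF. We first discard $B_q$. Partition it, up to a null set, according to the first $k>q$ for which $x\notin B_k$. The $k$-th piece is contained in $B_{k-1}\setminus B_k$. Since $\kappa_n(\mathcal D_{2^{k-1}})\le C2^{q-k}$ for large $n$, Lemma 2.1(a) gives
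$$E\|U_n(\cdot\,1_{B_q})\|_{\mathcal H}\le C\sum_{k>q}(2^{q-k}\mu_k)^{1/2}\to0.$$

By (2.9), it remains to compare $Ef(Y^{U_n})$ with $Ef(Y^K)$, where $f=\varphi\circ R$. By (2.7), $|f-f_\eta|\le C\eta$. Subtracting $f(y)$ inside the expectation in (1.2) shows that the derivative of $f_\eta$ of order $r=1,2,3$ has norm at most $C\eta^{1-r}$.

Take a white noise on $S\times[0,1]$, independent of the sample. Cut $[0,1]$ into $n$ equal intervals and rescale. This gives independent white noises $w_1,\dots,w_n$ with control measure $P$. For any choice of $\zeta_i\in\{\delta_{X_i},w_i\}$, consider the array with entries
$$n^{-m/2}\sum_JV_J(t1_{G_k}),\qquad V_J(g)=\int\Pi g\ d\bigotimes_{i\in J}\zeta_i.$$
If all $\zeta_i=\delta_{X_i}$, this array is $Y^{U_n}$. Let $\Delta_i$ be the part of it that comes from the sets $J\ni i$.

On centered functions, $\delta_{X_i}$ and $w_i$ have the same mean and covariance. So, given the other $\zeta_j$, the first two moments of $\Delta_i$ do not depend on the choice of $\zeta_i$. By Taylor's formula, replacing all the $\delta_{X_i}$ by the $w_i$, one at a time, changes the expectation of $f_\eta$ by at most

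$$C\eta^{-2}n\max E|\Delta_i|^3,\tag{3.1}$$

where the maximum is over $i$ and over all choices of the $\zeta_j$.

Fix $g=t1_{G_k}$, and let $\Delta$ be the corresponding entry of $\Delta_i$. By orthogonality, $E\Delta^2\le\mu_k/n$.

To bound $E\Delta^4$, suppose that $|J\cap J'|=l\ge1$ and that $l'$ of the common $\zeta_j$ are point masses. Given the common variables, $V_J$ and $V_{J'}$ are independent. The conditional second moment of each is the squared $L_2(P^{m-l})$ norm of the integral of $\Pi g$ with respect to the common $\zeta_j$. Apply Lemma 1.2(a) to the Gaussian ones among them. Since $\Pi$ has norm at most $2^m$ on $L_4(P^{l'};L_2(P^{m-l'}))$, we get
$$EV_J^2V_{J'}^2\le CP^{l'}(P^{m-l'}g^2)^2\le C2^{kl}\mu_k.$$
The last step uses (2.6) and, when $l'=0$, the bound $\mu_k\le2^k$.

There are at most $Cn^{2m-l-1}$ such pairs with $i\in J\cap J'$. Lemma 1.2(d) therefore gives $E\Delta^4\le C\tau_k\mu_k/n$, and so $E|\Delta|^3\le C\tau_k^{1/2}\mu_k/n$. By (2.8), the quantity (3.1) is at most
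$$C\eta^{-2}\Big(\sum_k\tau_k^{1/12}\mu_k^{1/3}\Big)^3\to0.$$

When all $\zeta_i=w_i$, the entries of the array are the Wiener integrals $I_m(\Pi g\otimes1_O)/m!$ on $S\times[0,1]$. Here $O\subset[0,1]^m$ consists of the points whose coordinates lie in different intervals. Replacing $1_O$ by $1$ gives an array with the law of $Y^K$. This changes each entry by at most $C(\mu_k/n)^{1/2}\le C(\tau_k\mu_k)^{1/2}$ in $L_2$, which is negligible by (2.7) and (2.8).

All these bounds are uniform in $\varphi$. Let $n\to\infty$ and then $\eta\to0$. ∎

PROOF OF THEOREM 3.1. Proposition 2.4 shows that (i) implies (ii).

Assume (ii). A truncation on $S$ gives one on $S'$, so we keep the notation $S$. By Proposition 2.4, we may assume that each $\mathcal D_n$ consists of boundedly many $n$-flat sets. Let $\mathcal H$ be as in (iii), and put
$$\mathcal G_\delta=\{(h-h')/2:h,h'\in\mathcal H,\ \|h-h'\|_2\le\delta\}.$$
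Lemma 1.2(a,b) and Proposition 2.5 give
$$\limsup_qE\|K(\cdot\,1_{A_q})\|_{\mathcal G_\delta}\le CE\|W\|_{\mathcal G_\delta}\le CE\|K\|_{\mathcal G_\delta}.$$
By Lemma 1.3, the right side tends to zero with $\delta$, and $\mathcal H$ has a finite $\delta$-net. For each $h$ in the net, $K(h1_{A_q})\to K(h)$ in $L_2$. Consequently
$$E\|K(\cdot\,1_{A_q})-K\|_{\mathcal H}\to0.$$
Theorem 3.2 now gives $E^*\varphi(U_n)\to E\varphi(K)$ for every Lipschitz $\varphi$. This proves (iii).

Finally, suppose that (i) fails. Then, for some $\varepsilon>0$ and infinitely many $n$,
$$\Pr\{n^{-m}M_n(H^2)>2\varepsilon\}>2\varepsilon.$$
Start with $t_0=0$. Given $t_{r-1}$, choose such an integer $n_r\ge r$ with $t_{r-1}^2/n_r\le\varepsilon$. Then choose $t_r>t_{r-1}$ with $n_r^mP^m\{H>t_r\}\le\varepsilon$. The kernel $H_r=H1_{\{t_{r-1}<H\le t_r\}}$ satisfies

$$\Pr\{n_r^{-m}M_{n_r}(H_r^2)>\varepsilon\}\ge\varepsilon.\tag{3.2}$$

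Cut $[0,1]$ into $N_r\ge\max(n_r^2,2^rt_r^4)$ equal intervals $O_{r,j}$, and define kernels on $S'$ by
$$h_{r,j}=s_1\cdots s_m\,H_r(x_1,\dots,x_m)\,1_{\{u_i\in O_{r,j}\text{ for some }i\}}.$$
They are canonical and dominated by $H$. At each point at most $m$ of them are nonzero. If their subgraphs shatter $d$ points, then $2^{d-1}\le m$, so they form a V-Č subgraph class. Moreover,
$$\sum_{r,j}EK(h_{r,j})^4\le C\sum_rt_r^4/N_r<\infty.$$
Thus $K\in c_0$ almost surely, and the class is pregaussian.

Take $n=n_r$. With probability at least $\varepsilon/2$, the event in (3.2) occurs and $u_1,\dots,u_n$ lie in different intervals. On this event, let $i$ attain $M_n(H_r^2)$ and let $u_i\in O_{r,j}$. Given the $x$ and $u$ coordinates, $U_n(h_{r,j})$ is a Rademacher chaos with variance greater than $\varepsilon$. By Lemma 1.2(a) and the Paley-Zygmund inequality,
$$\inf_r\Pr\{\max_j|U_{n_r}(h_{r,j})|\ge\sqrt\varepsilon/2\}>0.$$
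On the other hand, $\sup_{r\ge r_0,\,j}|K(h_{r,j})|\to0$ almost surely as $r_0\to\infty$. By the portmanteau theorem, the CLT fails. ∎

We next determine what can be concluded from the distribution of the envelope alone.

COROLLARY 3.3. Let $m\ge2$ and let $Z\ge0$ be a random variable. Every kernel of order $m$ with the law of $Z$, on every sample space, has the properties in Theorem 3.1 if and only if

$$EZ^21_{\{t<Z\le t^2\}}\to0\quad\text{as }t\to\infty.\tag{3.3}$$

Thus a tail $o(1/(t^2\log t))$ is sufficient, and a tail asymptotic to $1/(t^2\log t)$ is not.

PROOF. Assume (3.3). Summing over the intervals $(t^{2^j},t^{2^{j+1}}]$ gives $t^2\Pr\{Z>t\}\to0$. So, with probability tending to one, no $H(X_J)$ exceeds $n^{m/2}$. The values in $(n^{1/4},n^{m/2}]$ contribute to (1.1) a term of expectation at most $EZ^21_{\{n^{1/4}<Z\le n^{m/2}\}}$, which tends to zero. The smaller values contribute at most $n^{-1/2}$. Hence (1.1) holds.

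If (3.3) fails, there are $c\in(0,2^{-m})$, a rapidly increasing sequence $t_r$, and measures $\lambda_r$ on the disjoint intervals $(t_r,t_r^2]$, dominated by the law of $Z$, with $\int z^2d\lambda_r=c$. Put $n_r=\lceil t_r^2\rceil$. In $S=[0,1]$ with Lebesgue measure, take disjoint intervals $L_r\subset[0,1/2)$ of length $1/n_r$.

The tuples with one coordinate in $L_r$ and the others in $[1/2,1]$ have measure $m2^{1-m}/n_r$, which exceeds the mass of $\lambda_r$. So there is a kernel $f_r\ge0$ of order $m-1$, supported in $[1/2,1]^{m-1}$, whose nonzero values on these tuples are distributed according to $\lambda_r$. Let $H$ take these nonzero values. Define $H$ symmetrically on the rest of $S^m$ so that it has the law of $Z$.

For $n=n_r$, the kernel $b=f_r^2/n^m$ is $n$-flat because $f_r\le n$. Also $n^{m-1}P^{m-1}b=c/m$. The first half of a sample of size $2n$ meets $L_r$ with probability at least $1-e^{-1}$. Lemma 2.3, applied to the second half, shows that (1.1) fails along $2n_r$. ∎

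Condition (1.1) also covers kernels of every degree of degeneracy.

COROLLARY 3.4. Let $\mathcal H$ be a countable V-Č type class whose envelope satisfies (1.1), and let $h_l=\Pi P^{m-l}h$ be the Hoeffding projections. Fix $1\le r\le m$, and suppose that $h_1=\dots=h_{r-1}=0$ and $h_r\in L_2(P^r)$ for all $h\in\mathcal H$. Then
$$n^{r/2}\Big(\binom nm^{-1}\sum_Jh(X_J)-P^mh\Big)$$
converges in law in $\ell^\infty(\mathcal H)$ to a tight limit if and only if $\{h_r:h\in\mathcal H\}$ is pregaussian.

PROOF. We first show that $P^{m-l}H$ satisfies (1.1) with $l$ in place of $m$. Almost everywhere it is at most $\sum_kf_k$, where $f_k=P^{m-l}(H1_{B_{k-1}\setminus B_k})$. Let $q=\lfloor\log_2n\rfloor$. For $k\le q$, (2.3) gives
$$EM_n(f_k^2)^2\le\sum_{J\cap J'\ne\emptyset}Ef_k^2(X_J)f_k^2(X_{J'})\le Cn^{2l}2^{k-q}\mu_k.$$
For $k>q$, introduce an independent sample of size $n$ for each of the $m-l$ integrated variables. Jensen's inequality and the argument of Lemma 2.1(a) give, for large $n$,
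$$E\Big(n^{-l}\sum_Jf_k^2(X_J)\Big)^{1/2}\le C(2^{q-k}\mu_k)^{1/2}.$$
Since $f\mapsto M_n(f^2)^{1/2}$ is a seminorm, summing over $k$ proves the assertion.

The class $\{h_l\}$ has envelope
$$\widetilde H_l(x)=\sum_{I\subset\{1,\dots,l\}}(P^{m-|I|}H)(x_I),$$
where we set all functions equal to zero on the null set on which this sum is infinite. The kernel $\widetilde H_l$ satisfies (1.1). Indeed, for $f$ of order $j$ with $1\le j\le l$,
$$\sum_{J\ni i,\,|J|=l}\ \sum_{I\subset J,\,|I|=j}f^2(X_I)\le2n^{l-j}M_n(f^2).$$
The class $\{h_l\}$ is of V-Č type. This follows by a change of measure from the inequality
$$|P^{m-j}(h-h')|^2\le P^{m-j}H\cdot P^{m-j}\big((h-h')^2/H\big).$$

By Hoeffding's decomposition, the process in the statement is $\sum_{l\ge r}c_{n,l}U_n(h_l)$, where $c_{n,l}\sim\binom ml\,l!\,n^{(r-l)/2}$. Theorem 3.2, Lemma 2.1(b) and (2.5) give $E\sup_h|U_n(h_l)|=O(\sqrt{\log n})$. Hence the terms with $l>r$ vanish. Apply Theorem 3.1 to the remaining term. ∎

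Theorem 3.1 characterizes envelopes, whereas Alexander's conditions are necessary for each individual class. Our last result shows that, already for $m=2$, no criterion for individual classes can depend only on the envelope and the limit.

PROPOSITION 3.5. For $m=2$ there are two V-Č subgraph classes of bounded canonical kernels, indexed by the same countable set, such that:

(a) they have the same smallest envelope $H$, and $t^2P^2\{H>t\}\to0$;

(b) their processes $K$ have the same tight law;

(c) exactly one of them satisfies the CLT.

PROOF. We work on $S'$ with $S=[0,1]$. Choose bounded functions $g_r=s\,\tilde g_r(x)$, with disjoint supports in $\{x\ge1/2\}$, such that $Pg_r^2=1$ and $\sup_tt^2P\{|g_r|>t\}\le2^{-r}$. Normalized truncations of translates of $x^{-1/2}$ will do.

Let $\nu_n$ be the empirical process. Choose $n_r\ge16^rPg_r^4$ so large that $\Pr\{|\nu_{n_r}(g_r)|\le0.1\}\le0.1$. Let $f_r=s\sqrt{n_r}\,1_{L_r}(x)$, where the $L_r\subset[0,1/2)$ are disjoint intervals of length $1/n_r$. For $j\le16^r$, let $e_{r,j}(u)$ be the indicators of a partition of $[0,1]$ into equal intervals. Writing $[f,g]=f\otimes g+g\otimes f$, define
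$$\mathcal H_1=\{[f_re_{r,j},\,g_r]\}_{r,j},\qquad\mathcal H_2=\{[f_r,\,g_re_{r,j}]\}_{r,j}.$$

Within each class the supports are disjoint, so both are V-Č subgraph classes. Both have smallest envelope $H=\sum_r[|f_r|,|g_r|]$. The $r$-th term contributes at most $2^{1-r}$ to $t^2P^2\{H>t\}$, and nothing for large $t$. This proves (a).

For centered $f,g$ with disjoint supports, $U_n([f,g])=\nu_n(f)\nu_n(g)$ and $K([f,g])=I_1(f)I_1(g)$. Both limits therefore have the law of $(4^{-r}\gamma_r\gamma_{r,j})_{r,j}$, with independent standard normal variables. This family lies in $c_0$ almost surely, since its fourth moments are summable. This proves (b).

With probability at least $e^{-1}$, exactly one of $n_r$ observations falls in $L_r$, and then $\max_j|\nu_{n_r}(f_re_{r,j})|=1$. So the maximum of $|U_{n_r}|$ over the $r$-th block of $\mathcal H_1$ exceeds $0.1$ with probability at least $1/4$. As in the proof of Theorem 3.1, $\mathcal H_1$ fails the CLT.

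For $\mathcal H_2$, Hölder's inequality gives, for every $n$,
$$\Big(E\max_j|\nu_n(f_r)\nu_n(g_re_{r,j})|\Big)^4\le\|\nu_n(f_r)\|_{4/3}^4\sum_jE\nu_n(g_re_{r,j})^4\le\min\Big(1,\frac n{n_r}\Big)\Big(\frac3{16^r}+\frac{Pg_r^4}n\Big)\le\frac4{16^r}.$$
Thus the blocks with large $r$ are negligible uniformly in $n$. Finite dimensional convergence gives the CLT. ∎

REMARKS. (a) A totally bounded class of canonical kernels is pregaussian if it carries a probability measure $\lambda$ with
$$\lim_{\delta\to0}\sup_h\int_0^\delta\Big(\log\frac1{\lambda\{g:\|g-h\|_2\le\varepsilon\}}\Big)^{m/2}d\varepsilon=0$$
(see Ledoux and Talagrand (1991), Chapter 11). For $m=1$ this is also necessary (Talagrand (1987)). So Corollary 3.4 contains, for countable classes, the sufficiency part of Theorem 3.1 in Romo (1993). We do not claim that this majorizing measure condition is necessary for $m\ge2$.

(b) The weighted process of interpoint distances illustrates the gain over square integrability. Let $P$ be uniform on the circle of length one, let $V(x,y)$ be twice the distance, and put $\omega(t)=t^{1/2}(\log(e/t))^\alpha$ with $0<\alpha\le1/2$. The kernels
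$$h_t=\frac{1_{\{0<V\le t\}}-t}{\omega(t)},\qquad t\in(0,1]\cap\mathbf Q,$$
are canonical and of V-Č type with envelope $H=1+1_{\{V>0\}}/\omega(V)$. They have no square integrable envelope. However, the sets $\{H>n\}$ form a truncation for large $n$, because $n^2P^2\{H>n\}\to0$ and $P(H^21_{\{H\le n\}})=O(\log n)$ uniformly. By Lemmas 2.1(b) and 1.2(a), $K$ is tight on each block $2^{-j-1}<t\le2^{-j}$, and its supremum there has $p$-th moment $O(j^{-\alpha p})$. Taking $p>1/\alpha$ shows that the class is pregaussian, so it satisfies the CLT.
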